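\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand*{\urf}{\bm{u}}
\newcommand{\herm}{^*}
\newcommand{\iherm}{^{-*}}
\newcommand{\fro}{\mathsf{F}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\eorth}{\epsilon_{\mathrm{orth}}}
\newcommand*{\eres}{\epsilon_{\mathrm{res}}}
\newcommand*{\esv}{\epsilon_{\mathrm{sv}}}
\DeclareMathOperator{\fl}{f{}l}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Error Analysis of Two-Stage Householder Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
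The two-stage Householder algorithm of He and Shao orthogonalizes a block
\(A\) against a numerically orthonormal basis \(V\) with a single
transformation \(H=I-WT^{-1}W\herm\).
Their main theorem bounds the loss of orthogonality and the residual
independently of the condition number of \([V,A]\), provided that the
subroutines are stable and the small matrix \(T\) is not too close to singular.
Its proof rests on a perturbation theory for \(H\).
We give a short proof that needs no such theory.
The rounding errors are kept as residuals of two linear equations, and the
orthogonality against \(V\) follows from one exact identity between these
residuals.
We recover all three bounds with their explicit constants, and one of them
loses a term.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let \(V\in\mathbb C^{n\times k_0}\) satisfy \(V\herm V=I\), and let
\(A\in\mathbb C^{n\times k}\) with \(k_0+k\le n\).
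Two-stage orthogonalization asks for a factorization
\[
A=VS+QR,\qquad Q\herm Q=I,\qquad V\herm Q=0.
\]
A block Krylov method performs this task whenever it extends its basis, and
the matrix \([V,A]\) may then be numerically rank deficient.
He and Shao~\cite{HS2026} compute the factorization with a generalized
Householder transformation \(H=I-WT^{-1}W\herm\).
Their main result, \cite[Theorem~3]{HS2026}, bounds the errors in all three
equations without reference to \(\kappa_2([V,A])\).
It assumes that \(V\) and an auxiliary square matrix \(P\) are nearly
orthonormal, that the subroutines are stable, and that the backward error in
\(T\) is at most \(1/(2\norm{T^{-1}}_2)\).

In this paper we give a shorter proof of that theorem.
The algorithm never forms \(H\).
It obtains \(z=Hx\) from the equations \(Ty=W\herm x\) and \(z=x-Wy\), and
rounding errors turn them into
\[
Ty=W\herm x+f,\qquad z=x-Wy+e.
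\]
We work directly with the residuals \(f\) and \(e\), and leave \(W\) and \(T\)
exact.
Eliminating \(y\) expresses \(z-Hx\) through the residuals.
Multiplying the second equation by \(V\herm\) does the same for \(V\herm z\),
and here \(T^{-1}\) does not occur at all.
These two observations replace the perturbation analysis in~\cite{HS2026}.

Section~\ref{sec:existing} reviews earlier work and says which parts of it we
reuse.
Section~\ref{sec:block} recalls the algorithm, and
Section~\ref{sec:rounding} contains the complete proof.

Computed quantities carry a hat.
Absolute values of matrices, and inequalities between them, are entrywise.
We write \(B_{i:j,:}\) for rows \(i\) through \(j\) of \(B\).

\section{Existing approaches}
\label{sec:existing}

\subsection{Block Householder transformations}
Generalized Householder transformations go back to Br{\o}nlund and
Johnsen~\cite{BJ1974}, Kaufman~\cite{Kaufman1987}, and Schreiber and
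Parlett~\cite{SP1988}.
Sun and Bischof~\cite{SB1995} studied the underlying basis--kernel
representation.
For block transformations accumulated from individual reflections, error
analyses can be found in~\cite[Section~19.5]{Higham2002} and, in mixed
precision, in~\cite{BKLO2026}.
The transformation considered here is instead built directly from \(V\).

\subsection{Analysis by perturbed transformations}
The only earlier proof of the theorem that we know of is the original one.
It first treats the exact matrix \(H\) \cite[Theorem~1 and Lemma~1]{HS2026}.
It then proves three perturbation bounds for matrices
\(\tilde H=I-\tilde W\tilde T^{-1}\tilde W\herm\), which requires estimates
for several products of perturbed and unperturbed factors
\cite[Theorem~2]{HS2026}.
Next, a separate \(\tilde H\) is attached to each computed column.
Rounding perturbs the two occurrences of \(W\) differently, so their
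difference has to be moved into a remainder and estimated
\cite[Lemma~3]{HS2026}.
Finally, the columns are assembled, with a second use of the perturbation
bounds for \(V\herm\hat Q\).

We keep the estimates for the exact \(H\), which are proved again in
Lemma~\ref{lem:exact}, and our final assembly is a condensed form of theirs.
Everything that involves \(\tilde H\) is replaced by Lemma~\ref{lem:column}.

\subsection{Analysis by local residuals}
Inserting the residuals of computed vectors into exact identities is a
classical technique, familiar from Paige's analysis of the Lanczos
process~\cite{Paige1976}.
It is also used for block Gram--Schmidt updates; see, e.g.,
\cite[Lemma~3.2]{WGX2026}.
Our contribution is its application to the present algorithm, through the
identities~\eqref{eq:key} below.

\section{Two-stage Householder-QR}
\label{sec:block}

For any \(V\in\mathbb C^{n\times k_0}\) and \(P\in\mathbb C^{k_0\times k_0}\),
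put
\[
X=\begin{bmatrix}P\\0\end{bmatrix},\qquad W=X-V,\qquad T=W\herm X,\qquad
D=P\herm P-V\herm V.
\]
Expanding the products gives
\begin{equation}
\label{eq:basic}
V\herm W=D-T,\qquad W\herm W=T+T\herm-D.
\end{equation}
If \(T\) is nonsingular, then \(H=I-WT^{-1}W\herm\) satisfies \(HX=X-W=V\).
Algorithm~\ref{alg:main} uses \(H\herm\) to pass to coordinates in which the
range of \(V\) occupies the first \(k_0\) positions.
It orthogonalizes the remaining rows and transforms the result back.

\begin{algorithm}[!tb]
\caption{Two-stage Householder-QR~\cite[Algorithm~1]{HS2026}.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE \(V\in\mathbb C^{n\times k_0}\) with \(V\herm V\approx I\), and
\(A\in\mathbb C^{n\times k}\).
\ENSURE The factors \(Q\), \(R\), and \(S\).
\STATE Select \(P\) with \(P\herm P\approx I\), and form \(W\) and \(T\).
\STATE \(B\gets A-W\bigl(T\iherm(W\herm A)\bigr)\).
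\STATE \(S\gets P\herm B_{1:k_0,:}\).
\STATE Factorize \(B_{k_0+1:n,:}=\underline QR\), and set
\(Z\gets[0,\underline Q\herm]\herm\).
\label{line:qr}
\STATE \(Q\gets Z-W\bigl(T^{-1}(W\herm Z)\bigr)\).
\label{line:back}
\end{algorithmic}
\end{algorithm}

\section{Rounding error analysis}
\label{sec:rounding}

From now on \(V\) and \(P\) are the stored matrices, and \(X\), \(W\), \(T\),
\(D\), \(H\) are defined from them exactly.
As in~\cite{HS2026}, every arithmetic operation has relative error at most
\(\urf\), and \(\gamma_m=(1-\urf)^{-m}-1\).
Note that \((1+\urf)\gamma_m+\urf\le\gamma_{m+1}\).
In a product with inner dimension \(m\), each term is rounded at most \(m\)
times, so that
\begin{equation}
\label{eq:product}
\abs{\fl(MN)-MN}\le\gamma_m\abs M\abs N;
\end{equation}
see~\cite[Chapter~3]{Higham2002}.
We also use the three assumptions of~\cite{HS2026}, with the dimension
arguments of the constants suppressed.

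\begin{assumption}
\label{assump:qr}
For an input \(C\in\mathbb C^{(n-k_0)\times k}\), the QR routine in
line~\ref{line:qr} returns factors with
\[
\norm{\underline{\hat Q}\herm\underline{\hat Q}-I}_2\le\eorth,\qquad
\norm{C-\underline{\hat Q}\hat R}_2\le\eres\norm C_2,
\]
and these errors are small enough that
\(\norm{\underline{\hat Q}}_2\le\sqrt2\) and
\(\norm{\hat R}_2\le\sqrt2\,\norm C_2\).
\end{assumption}

\begin{assumption}
\label{assump:T}
The matrix \(T\) is formed with error \(\norm{\hat T-T}_2\le\epsilon_T\).
\end{assumption}

\begin{assumption}
\label{assump:sv}
For \(M=\hat T\) or \(M=\hat T\herm\), solving \(My=b\) produces a vector
\(\hat y\) with \((M+\Delta M)\hat y=b\), where
\(\norm{\Delta M}_2\le\esv\norm M_2\) and \(\Delta M\) may depend on \(b\).
\end{assumption}

Let \(T\) be nonsingular, and write
\[
\delta_1=\norm{V\herm V-I}_2,\quad\delta_2=\norm{P\herm P-I}_2,\quad
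\tau=\norm{T^{-1}}_2,\quad\alpha=2\sqrt{2k_0}\,\gamma_{k_0+1}.
\]
With the further abbreviation \(h\), the constants
of~\cite[Theorem~3]{HS2026} are
\begin{equation}
\label{eq:constants}
\begin{aligned}
\delta&=\delta_1+\delta_2,&
\delta_T&=\epsilon_T+3\esv(1+\epsilon_T),\\
\epsilon_1&=\delta+2\delta_T+4\sqrt2\,\alpha+\alpha^2,&
\eta&=2\sqrt{\tau^2\epsilon_1+\tau},\\
\epsilon_2&=(\delta_T+\alpha^2)\eta^2+2\alpha\eta,&
h&=\sqrt{1+\delta\eta^2},\\
\epsilon_3&=2\sqrt{2k_0}\,\gamma_{n+2k_0+1}\,\eta+\urf(h+\epsilon_2),\qquad&
\epsilon_4&=\epsilon_2+\epsilon_3.
\end{aligned}
\end{equation}
The standing hypotheses are Assumptions~\ref{assump:qr}--\ref{assump:sv} and
\begin{equation}
\label{eq:hyp}
\delta\le1/2,\qquad\delta_T\tau\le1/2.
\end{equation}
The first inequality is all that we need from the hypothesis
\(\delta_1,\delta_2\ll1\) of~\cite{HS2026}, and the second is theirs unchanged.
The first gives \(\norm V_2^2,\norm P_2^2\le3/2\), and hence
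\(\norm W_\fro\le2\sqrt{2k_0}\), \(\norm T_2\le3\), and \(\tau\ge1/3\).
Also, \(\norm D_2\le\delta\).
In the proofs we use
\[
\beta=2\sqrt{2k_0}\,\gamma_{n+1},\qquad g=\sqrt{2\tau+\delta\tau^2},\qquad
\sigma=(1-\delta_T\tau)^{-1}.
\]

The first lemma involves no computed vectors.
Its matrix estimates are those of~\cite[Theorem~1 and Lemma~1]{HS2026}.
Its scalar estimates serve to express our bounds in the
constants~\eqref{eq:constants}.

\begin{lemma}
\label{lem:exact}
Under the standing hypotheses,
\begin{equation}
\label{eq:scalar}
1+\delta\tau\le\sqrt2\,g,\qquad g\le\sigma(g+\alpha\tau)\le\eta.
\end{equation}
Moreover, \(\norm{WT^{-1}}_2,\norm{WT\iherm}_2\le g\) and
\(\norm{I-H\herm H}_2,\norm{I-HH\herm}_2\le\delta\eta^2\).
In particular, \(\norm H_2\le h\).
\end{lemma}

\begin{proof}
From \(1\le3\tau\) and \(\delta\le1/2\) we get
\((1+\delta\tau)^2\le4\tau+\delta\tau^2\le2g^2\) and \(g\le2\sqrt2\,\tau\).
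The latter gives \((g+\alpha\tau)^2\le2\tau+\tau^2(\epsilon_1-2\delta_T)\).
Since \(1\le\sigma\le1+2\delta_T\tau\le2\),
\[
\sigma^2(g+\alpha\tau)^2
\le4\tau(1+2\delta_T\tau)+4\tau^2(\epsilon_1-2\delta_T)=\eta^2.
\]
The second identity in~\eqref{eq:basic} yields
\[
(WT^{-1})\herm(WT^{-1})=T^{-1}+T\iherm-T\iherm DT^{-1},\qquad
I-HH\herm=(WT^{-1})D(WT^{-1})\herm.
\]
These matrices have norms at most \(g^2\) and \(\delta g^2\), respectively.
Exchanging \(T\) and \(T\herm\) preserves that identity and replaces \(H\) by
\(H\herm\), which gives the other two estimates.
\end{proof}

The second lemma is the core of the proof.
It follows one column through the transformation.

\begin{lemma}
\label{lem:column}
Under the standing hypotheses, the computed value \(\hat z\) of
\(x-W\bigl(T^{-1}(W\herm x)\bigr)\) satisfies
\[
\norm{\hat z-Hx}_2\le\epsilon_4\norm x_2,\qquad
\norm{V\herm\hat z-X\herm x}_2
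\le(\epsilon_1\eta+\sqrt2\,\epsilon_3)\norm x_2.
\]
The first bound also holds with \(T\) and \(H\) replaced by \(T\herm\) and
\(H\herm\).
\end{lemma}

\begin{proof}
Let \(\hat y\) be the computed solution of \(\hat Ty=\fl(\hat W\herm x)\), and
let \(z=x-\fl(\hat W\hat y)\) be the result before the last subtraction is
rounded.
Define \(f\) and \(e\) by
\begin{equation}
\label{eq:local}
T\hat y=W\herm x+f,\qquad z=x-W\hat y+e.
\end{equation}
By~\eqref{eq:product} and \(\abs{\hat W-W}\le\urf\abs W\), the two computed
products differ from \(W\herm x\) and \(W\hat y\) by at most
\(\gamma_{n+1}\norm W_\fro\norm x_2\) and
\(\gamma_{k_0+1}\norm W_\fro\norm{\hat y}_2\) in norm.
By Assumptions~\ref{assump:T} and~\ref{assump:sv}, the solve is exact for a
matrix within distance \(\epsilon_T+\esv(3+\epsilon_T)\le\delta_T\) of \(T\).
Hence
\begin{equation}
\label{eq:residuals}
\norm f_2\le\delta_T\norm{\hat y}_2+\beta\norm x_2,\qquad
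\norm e_2\le\alpha\norm{\hat y}_2.
\end{equation}
On the other hand, \(\norm{\hat y}_2\le g\norm x_2+\tau\norm f_2\)
by~\eqref{eq:local} and Lemma~\ref{lem:exact}.
Substituting the bounds for \(\hat y\) and \(f\) into each other gives
\begin{equation}
\label{eq:yf}
\norm{\hat y}_2\le\sigma(g+\beta\tau)\norm x_2,\qquad
\norm f_2\le\sigma(\delta_Tg+\beta)\norm x_2.
\end{equation}

Now~\eqref{eq:local} implies the two exact identities
\begin{equation}
\label{eq:key}
z-Hx=e-WT^{-1}f,\qquad V\herm z-X\herm x=f-D\hat y+V\herm e.
\end{equation}
The first comes from eliminating \(\hat y\).
For the second, \eqref{eq:basic} gives
\(V\herm z=V\herm x+(T-D)\hat y+V\herm e\), and
\(V\herm x+T\hat y=X\herm x+f\).
Taking norms in~\eqref{eq:key} and using~\eqref{eq:residuals},
\eqref{eq:yf}, and then~\eqref{eq:scalar}, we obtain
\begin{align*}
\norm{z-Hx}_2
&\le\bigl[(\delta_Tg+\alpha)\sigma g+\beta\sigma(g+\alpha\tau)\bigr]\norm x_2\\
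&\le(\epsilon_2+\beta\eta)\norm x_2,\\
\norm{V\herm z-X\herm x}_2
&\le\bigl[(\delta_T+\delta+\sqrt2\,\alpha)\sigma g
+\beta\sigma(1+\delta\tau+\sqrt2\,\alpha\tau)\bigr]\norm x_2\\
&\le(\epsilon_1\eta+\sqrt2\,\beta\eta)\norm x_2.
\end{align*}
Since \((1+\urf)\gamma_{n+1}\le\gamma_{n+2k_0+1}\), the last rounding
contributes
\[
\norm{\hat z-z}_2\le\urf\norm z_2\le\urf(h+\epsilon_2+\beta\eta)\norm x_2
\le(\epsilon_3-\beta\eta)\norm x_2.
\]
Both bounds follow by the triangle inequality.
The derivation of the first does not use the identity for \(V\herm W\), and
all the estimates it does use hold equally for \(T\herm\) and \(H\herm\).
\end{proof}

We can now prove the theorem of He and Shao.
The first and third bounds below are exactly those
of~\cite[Theorem~3]{HS2026}.
The second is smaller than theirs by \(\sqrt{2k}\,\alpha\).

\begin{theorem}
\label{thm:orth}
Suppose that Assumptions~\ref{assump:qr}--\ref{assump:sv} hold, that \(T\) is
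nonsingular, and that \(\delta_1+\delta_2\le1/2\) and
\(\delta_T\norm{T^{-1}}_2\le1/2\).
Then, for every \(A\), the output of Algorithm~\ref{alg:main} satisfies
\begin{align*}
\norm{\hat Q\herm\hat Q-I}_2
&\le\eorth+2\bigl(\delta\eta^2+2\sqrt k\,h\epsilon_4+k\epsilon_4^2\bigr),\\
\norm{V\herm\hat Q}_\fro
&\le\sqrt{2k}\,\bigl(\epsilon_1\eta+\sqrt2\,\epsilon_3\bigr),\\
\norm{A-\hat Q\hat R-V\hat S}_2
&\le\Bigl[\delta\eta^2+\bigl(h+\sqrt k\,\epsilon_4\bigr)^2
\bigl(\eres+\delta_2+3\sqrt k\,\epsilon_4+2k_0\gamma_{k_0}\bigr)\Bigr]
\norm A_2,
\end{align*}
with the constants in~\eqref{eq:constants}.
\end{theorem}

\begin{proof}
The matrix \(\hat Z=[0,\underline{\hat Q}\herm]\herm\) satisfies
\(X\herm\hat Z=0\), \(\norm{\hat Z}_2\le\sqrt2\), and
\(\norm{\hat Z}_\fro\le\sqrt{2k}\).
Apply Lemma~\ref{lem:column} to the columns of \(\hat Z\), and its adjoint
version to the columns of \(A\).
This gives the second bound, as well as
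\[
\hat Q=H\hat Z+E,\quad\norm E_2\le\sqrt{2k}\,\epsilon_4,\qquad
\hat B=H\herm A+F,\quad\norm F_2\le\sqrt k\,\epsilon_4\norm A_2.
\]
The first bound follows by taking norms in
\[
\hat Q\herm\hat Q-I=(\hat Z\herm\hat Z-I)+\hat Z\herm(H\herm H-I)\hat Z
+E\herm H\hat Z+(H\hat Z)\herm E+E\herm E.
\]

For the third bound, let \(\rho=h+\sqrt k\,\epsilon_4\), so that
\(\norm{\hat B}_2\le\rho\norm A_2\) and
\(\norm{\hat R}_2\le\sqrt2\,\rho\norm A_2\).
As \(V=HX\),
\begin{equation}
\label{eq:split}
A-\hat Q\hat R-V\hat S
=(I-HH\herm)A+H(\hat B-X\hat S-\hat Z\hat R)-HF-E\hat R.
\end{equation}
By Assumption~\ref{assump:qr}, the last \(n-k_0\) rows of
\(\hat B-X\hat S-\hat Z\hat R\) have norm at most \(\eres\norm{\hat B}_2\).
With \(C=\hat B_{1:k_0,:}\), the first \(k_0\) rows equal
\((I-PP\herm)C-P(\hat S-P\herm C)\).
Since \(P\) is square, \(\norm{I-PP\herm}_2=\delta_2\), and
by~\eqref{eq:product} these rows have norm at most
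\[
\delta_2\norm C_2+\gamma_{k_0}\norm P_2\norm P_\fro\norm C_\fro
\le(\delta_2+2k_0\gamma_{k_0})\norm{\hat B}_2.
\]
Therefore the norm of~\eqref{eq:split} is at most
\[
\bigl[\delta\eta^2+h\rho(\eres+\delta_2+2k_0\gamma_{k_0})
+(h+2\rho)\sqrt k\,\epsilon_4\bigr]\norm A_2.
\]
The third bound follows from \(1\le h\le\rho\).
\end{proof}

\begin{remark}
Fix the dimensions, and suppose in addition that \(\delta\), \(\delta_T\),
\(\eorth\), and \(\eres\) are \(O(\urf)\) and that \(\tau\urf=O(1)\).
Then \(\eta=O(\sqrt\tau)\), and the three bounds are \(O(\tau\urf)\),
\(O(\sqrt\tau\,\urf)\), and \(O(\tau\urf)\norm A_2\).
The identities~\eqref{eq:key} show why the second is smaller.
The residual \(f\) has relative size \(O(\sqrt\tau\,\urf)\).
It is multiplied by \(WT^{-1}\) in \(z-Hx\), but enters \(V\herm z\) with
coefficient one.
\end{remark}

\begin{remark}
\label{rem:posteriori}
Neither~\eqref{eq:residuals} nor the second identity in~\eqref{eq:key}
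involves \(T^{-1}\).
Let \(\hat Y\) collect the solutions \(\hat y\) computed in
line~\ref{line:back}.
As \(\norm{\hat z-z}_2\le\gamma_1\norm{\hat z}_2\), these two relations give
the a posteriori bound
\[
\norm{V\herm\hat Q}_\fro
\le(\delta+\delta_T+\sqrt2\,\alpha)\norm{\hat Y}_\fro
+\sqrt{2k}\,\beta+\sqrt2\,\gamma_1\norm{\hat Q}_\fro.
\]
It holds under Assumptions~\ref{assump:qr}--\ref{assump:sv} and
\(\delta\le1/2\), with no restriction on \(\tau\).
\end{remark}

\section{Conclusion}
The stability theorem for two-stage Householder-QR can be proved, under its
original hypotheses and with its original constants, without perturbing the
Householder transformation.
It suffices to bound the two residuals in~\eqref{eq:local} and insert them
into the identities~\eqref{eq:key}.
The same argument bounds the loss of orthogonality between the blocks in terms
of a small matrix that the algorithm already computes.

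\end{document}
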